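\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf 1}
\begin{document}
\title{Exact Asymptotic Steady State of the Convex Combination of APA and ZA-APA, with a Sharp Sparsity Threshold for White Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive convex combination of the affine projection algorithm (APA) and its zero-attracting version (ZA-APA) has been predicted, by an approximate analysis, to select APA for non-sparse systems, to beat both filters for semi-sparse ones, and usually to select ZA-APA for sparse ones. We prove a quantitative form of this prediction for the actual recursions, with no Gaussian or independence approximation on the weights. The mixing parameter adapts slowly, and two limits are treated: long filters with independent Gaussian regressors at any step size in $(0,2)$, and small step sizes with stationary ergodic, persistently exciting input. For white input the three regimes are determined exactly. The combination selects APA only if no tap is zero. Otherwise it selects ZA-APA if and only if the attraction $\rho$ is at most the value that is optimal for ZA-APA alone, and it beats both filters above that value. For colored input, one zero tap already gives an optimal mixture better than APA, provided three input matrices commute, and the other boundary is bracketed explicitly. Versions of these results hold for long Gaussian tapped delay lines at small step size.
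\end{abstract}

\section{Introduction}
Echo paths and multipath channels often have long impulse responses in which few taps matter. The affine projection algorithm (APA) \cite{OU} is a standard tool for identifying them from colored input, but it makes no use of sparsity. An $\ell_1$ penalty leads to the zero-attracting filters ZA-LMS \cite{CGH} and ZA-APA \cite{MLN}. These gain on the zero taps and pay with a bias on the active ones, so no single attraction $\rho$ suits all systems.

One remedy is the adaptive convex combination analyzed in \cite{AFS}. Das and Chakraborty \cite{DC} applied it to LMS and ZA-LMS, and Gogineni and Chakraborty \cite{GC} to APA and ZA-APA. The main conclusion of \cite{GC} is that there are three regimes. The combination selects APA for non-sparse systems, beats both filters for semi-sparse systems, and for sparse systems either selects ZA-APA or beats both. The derivation uses Slock's input model \cite{Slock}. It treats the weights as Gaussian and as independent of the reused data, and the mixing parameter as independent of the errors. Its closed forms require white input, and the three classes of systems are described only qualitatively.

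Later work refines parts of such analyses. Chen et al.\ \cite{CRSB} handle ZA-LMS with colored input, keeping a pairwise Gaussian model of the weights. Altieri \cite{Alt} accounts for the reuse of noise samples in APA. Wang, Mattingly and Lu \cite{WML} prove a long-filter limit for one regularized LMS filter, with white regressors and a Lipschitz attraction, which excludes the sign function. Small-step diffusion limits are classical \cite{KY}, and non-Gaussian stationary limits appear in \cite{ZHCX,ZMM}. The mixing rule has a deterministic regret bound \cite{DTK}. None of these gives the cross-correlation of the two filters, which decides the regime.

In this paper we determine that cross-correlation in the two limits of Section II: long filters with independent Gaussian regressors at a fixed step size, and small step sizes with dependent input. We prove that a slowly adapted mixing parameter converges to its optimal value. The main result is Theorem~\ref{main}. For white input and $K$ active taps out of $L$, with $0<K<L$, it says that
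\[
\text{ZA-APA is selected}\iff \frac{K}{L-K}\le g(\alpha)\iff\rho\le\rho_{opt}.
\]
Here $\alpha$ is the normalized attraction, $g$ is explicit, and $\rho_{opt}$ minimizes the error of ZA-APA alone. For larger $\rho$ the optimal mixture beats both filters. For colored input, under a commutation condition, the non-sparse regime is exactly $K=L$, and we give explicit sufficient conditions for the other two. The condition always holds in the long-filter limit, and it holds asymptotically for Gaussian delay lines. An example shows that it cannot simply be dropped.

\section{Problem Formulation and Algorithm}
We observe $d(n)=u^T(n)w_{opt}+\eta(n)$, with $u(n)\in\mathbb R^L$ and $R=E[u(n)u^T(n)]$. For a projection order $M$ and a regularizer $\varepsilon>0$, put
\[
U_n=[u(n),\dots,u(n-M+1)],\qquad W_n=(\varepsilon I+U_n^TU_n)^{-1},\qquad P_n=U_nW_nU_n^T.
\]
Let $\mathbf d(n)$ and $\boldsymbol\eta(n)$ collect the last $M$ outputs and noise samples. Filter 1 (APA, $\rho_1=0$) and filter 2 (ZA-APA, $\rho_2=\rho$) start from zero and follow
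\begin{equation}\label{alg}
w_l(n+1)=w_l(n)+\mu U_nW_n\big(\mathbf d(n)-U_n^Tw_l(n)\big)-\rho_l\sgn w_l(n).
\end{equation}
The combined weight vector is $\lambda(n)w_1(n)+(1-\lambda(n))w_2(n)$, with $\lambda(n)=1/(1+e^{-a(n)})$. If $e(n)$ is its output error, then
\begin{equation}\label{mix}
a(n+1)=\Big[a(n)+\mu_a\,e(n)\,u^T(n)\big(w_1(n)-w_2(n)\big)\lambda(n)(1-\lambda(n))\Big]_{-a^+}^{a^+}.
\end{equation}
The brackets denote clipping, which keeps $\lambda(n)$ in an interval $[1-\lambda^+,\lambda^+]$. The value $a(0)\in[-a^+,a^+]$ is deterministic.

\subsection{Assumptions and Definitions}
The parameters $M$, $\varepsilon$ and $a^+$ are fixed. Throughout we assume the following.
\begin{enumerate}
\item[A1)] The noise is i.i.d.\ and independent of the input. Its law is fixed, with mean zero, variance $\sigma^2>0$ and all moments finite.
\item[A2)] The $K$ nonzero taps of $w_{opt}$ have magnitude at least a fixed $w_{\min}>0$. The set of zero taps is $\mathcal Z$.
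\item[A3)] One of the following two settings holds.

\emph{Setting F (fixed step, long filter).} The step $\mu\in(0,2)$ is fixed, $L\to\infty$, and $\rho=\rho_0L^{-3/2}$ with $\rho_0>0$ fixed. The $u(n)$ are i.i.d.\ $\mathcal N(0,R)$. Here $\tr R=L$ and the eigenvalues of $R$ lie in a fixed compact subset of $(0,\infty)$.

\emph{Setting S (small step).} The system is fixed, $\mu\to0$, and $\rho=\kappa\mu^{3/2}$ with $\kappa>0$ fixed. The $u(n)$ are stationary and ergodic with all moments finite, and are exciting in the following sense. Call a run of $N_0$ consecutive instants good if $\sum P_n\ge c_0I$ over it. For some $N_0$ and $c_0>0$, the probability that fewer than $c_0k$ of $k$ successive runs are good is at most $c_0^{-1}e^{-c_0k}$.
\end{enumerate}
These are the scales of $\rho$ at which the bias and the fluctuation of a tap are comparable. Lemma~\ref{inputs} verifies the excitation condition for the usual inputs.

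We use the following notation.
\begin{enumerate}
\item[a)] \emph{Weight errors:} $x(n)=w_1(n)-w_{opt}$ and $y(n)=w_2(n)-w_{opt}$.
\item[b)] \emph{A priori errors:} $e_{a,1}=-u^Tx$, $e_{a,2}=-u^Ty$ and $e_a=\lambda e_{a,1}+(1-\lambda)e_{a,2}$, so that $e=e_a+\eta$. The excess mean square error (EMSE) of filter $l$ is $E[e_{a,l}^2]$, and the cross EMSE is $E[e_{a,1}e_{a,2}]$.
\item[c)] \emph{Error scale:} $\nu=1$ in Setting F and $\nu=\mu$ in Setting S.
\item[d)] \emph{Norms:} $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_q=(E|\cdot|^q)^{1/q}$. Also $\one=[1,1]^T$.
\item[e)] \emph{Limits:} in $O(\cdot)$ and $o(\cdot)$ we first take the upper limit as $n\to\infty$, and then the limit in A3. The letters $c,C$ denote positive constants that are uniform in these limits.
\end{enumerate}

\section{Performance Analysis of the Two Filters}
We first introduce a continuous-time model and show that it gives the steady state of \eqref{alg}. We then evaluate the cross EMSE for white and for colored input.

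\subsection{The Limiting Model and Its Mean Behavior}
Define $s(y)_i=\sgn y_i$ for $i\in\mathcal Z$ and $s(y)_i=\sgn w_{opt,i}$ otherwise. This map is monotone: $(y-y')^T(s(y)-s(y'))\ge0$. For positive definite $H,\Sigma$, a number $\kappa>0$ and a standard Brownian motion $B$, consider
\begin{equation}\label{sde}
dX=-HX\,dt+\Sigma^{1/2}dB,\qquad dY=-\big(HY+\kappa s(Y)\big)dt+\Sigma^{1/2}dB.
\end{equation}
Let $h_-\le h_+$ be the extreme eigenvalues of $H$. Weak solutions exist by Girsanov's theorem. By monotonicity, two solutions with the same $B$ approach each other at rate $e^{-h_-t}$. Hence solutions are strong and unique. Starting from time $-\infty$ gives a unique stationary solution, which is ergodic because it is a function of the increments of $B$. We always use this solution, and put
\begin{gather*}
j_1=E[X^TRX],\qquad j_2=E[Y^TRY],\qquad j_{12}=E[X^TRY],\qquad D=X-Y,\\
A_H=E[X^THD],\qquad B_H=E[D^THD],\qquad \bar m=\sum_{i\in\mathcal Z}E|X_i|.
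\end{gather*}
We also write $j_{ll}=j_l$. Since $X$ is Gaussian with covariance $\int_0^\infty e^{-Ht}\Sigma e^{-Ht}dt$, the number $\bar m$ is explicit.

Constants in statements about \eqref{sde} depend only on positive lower and upper bounds for $\kappa$ and for the spectra of $R,H,\Sigma$. They do not depend on $L$. For two models with the same $\kappa$ and $B$, It\^o's formula and monotonicity give
\begin{equation}\label{cont}
E|X-X'|^2+E|Y-Y'|^2\le CL\big(\|H-H'\|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2\big).
\end{equation}

\begin{lemma}\label{basic}
We have $E[Y]=-\kappa H^{-1}E[s(Y)]$, $|D|\le\kappa\sqrt L/h_-$, and
\begin{equation}\label{AB}
\frac{\kappa^2K}{h_+}\le B_H\le\frac{\kappa^2L}{h_-},\qquad
\frac{\kappa\bar m}2-\frac{\kappa^2L}{h_-}\le A_H\le\frac{\kappa\bar m}2.
\end{equation}
If $L-K\ge p_0L$ with $p_0>0$, then $A_H\ge c(p_0)L>0$. In all cases $B_H\ge cL$.
\end{lemma}
\begin{proof}
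Write $s=s(Y)$. The first two claims follow from $\dot D=-HD+\kappa s$. Put $\tilde D=D-E[D]$. Stationarity of $|D|^2$, $|\tilde D|^2$ and $X^TD$ gives
\[
B_H=\kappa E[D^Ts],\qquad E[\tilde D^TH\tilde D]=\kappa E[\tilde D^Ts],\qquad 2A_H=\kappa E[X^Ts]=\kappa\sum_{i\in\mathcal Z}E[X_i\sgn Y_i].
\]
Now \eqref{AB} follows from $B_H\ge\kappa^2E[s]^TH^{-1}E[s]$, from $|E[s]|^2\ge K$, and from $|X_i|-2|D_i|\le X_i\sgn Y_i\le|X_i|$.

Since $X=Y+D$ is centered, the same identities give
\[
2A_H=\kappa\sum_{i\in\mathcal Z}\Cov(Y_i,\sgn Y_i)+E[\tilde D^TH\tilde D].
\]
Let $\ell_i=E|X_i+E[Y_i]|-|E[Y_i]|$, which is positive. Then
\[
\Cov(Y_i,\sgn Y_i)\ge E|Y_i|-|E[Y_i]|\ge(\ell_i-\|\tilde D_i\|_2)_+ .
\]
So each $i\in\mathcal Z$ contributes at least $\min(\kappa\ell_i/2,\,h_-\ell_i^2/4)$ to $2A_H$. As $|E[Y]|^2\le\kappa^2L/h_-^2$, at least $p_0L/2$ of these indices have $E[Y_i]^2\le2\kappa^2/(p_0h_-^2)$. For them $\ell_i$ is bounded below, which proves the bound on $A_H$.

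Finally, $B_H\ge cL$ follows from \eqref{AB} if $K\ge L/2$, and from $A_H^2\le E[X^THX]B_H$ otherwise.
\end{proof}

We also need the sensitivity of $Y$ to the noise. Replace $\sgn y$ on $\mathcal Z$ by $\tanh(y/\varsigma)$. This is the derivative of a convex function within $\varsigma$ of $|y|$, so $(y-y')(\sgn y-\tanh(y'/\varsigma))\ge-\varsigma$. Hence $Y$ changes by at most $(\kappa L\varsigma/h_-)^{1/2}$. It therefore suffices to prove second-moment inequalities for the smoothed model, uniformly in $\varsigma$.

In the smoothed model, for a unit vector $v$, the Malliavin derivative of $v^TY(0)$ at time $-t$ is $\Sigma^{1/2}z(t)$. Here $\dot z=-(H+N(t))z$ and $z(0)=v$, with $N(t)$ random, diagonal and nonnegative. Differentiating $|z|^2$ gives
\begin{equation}\label{sens}
|z(t)|\le e^{-h_-t},\qquad \int_0^\infty z^THz\,dt\le\tfrac12 .
\end{equation}
For $X$ the same holds with $z_0(t)=e^{-Ht}v$, and the integral equals $1/2$.

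\subsection{Steady-State EMSE and Cross EMSE}
In Setting S, let $\psi_n$ be the sum over $0\le i<M$ of column $i+1$ of $U_{n+i}W_{n+i}$. This is the total gain with which $\eta(n)$ enters its $M$ updates. Put
\begin{equation}\label{parS}
H=E[P_n],\qquad \Sigma=\sigma^2E[\psi_n\psi_n^T],\qquad J_{lm}=\mu j_{lm}.
\end{equation}
Excitation makes $H$ and $R$ positive definite. So is $\Sigma$, because $E[\psi_nu^T(n)]=H$ by stationarity.

In Setting F, let $\gamma=\frac12\big(1-(1-\mu)^M\big)\in(0,1)$ and put
\begin{equation}\label{parF}
H=R,\qquad\Sigma=2R,\qquad J_{lm}=\frac{\sigma^2\gamma j_{lm}}{L-\gamma j_{lm}}.
\end{equation}
Here $X\sim\mathcal N(0,I)$ and $j_1=L$, and $\kappa$ is defined by
\begin{equation}\label{fix}
4\gamma^3\sigma^2\kappa^2=\rho_0^2\big(1-\gamma j_2(\kappa)/L\big).
\end{equation}
In both settings $J_l=J_{ll}$.

\begin{lemma}\label{root}
Equation \eqref{fix} has a unique positive root. The root increases strictly with $\rho_0$ and is bounded away from $0$ and $\infty$ uniformly in $L$. The $2\times2$ matrix $T=(\sigma^2+J_{lm})$ is bounded, and $T\ge\sigma^2\one\one^T+(\sigma^2\gamma/L)(j_{lm})$ in the semidefinite order.
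\end{lemma}
\begin{proof}
For $r=1/\kappa$, the process $Y^r=rY$ solves $dY^r=-(RY^r+s(Y^r))dt+r(2R)^{1/2}dB$. It\^o's formula and monotonicity give $E|R^{1/2}(Y^r-Y^{r'})|^2\le(r-r')^2L$. So $f(r)=r(j_2/L)^{1/2}$ is 1-Lipschitz, and $f(r)\le r+C$ by the bound on $|D|$.

Equation \eqref{fix} reads $r=(4\gamma^3\sigma^2/\rho_0^2+\gamma f(r)^2)^{1/2}$. The right side is a $\sqrt\gamma$-contraction in $r$, is at least $2\gamma^{3/2}\sigma/\rho_0$, and decreases strictly in $\rho_0$. This proves the claims on $\kappa$.

By \eqref{fix} and Cauchy--Schwarz, $\gamma|j_{lm}|/L\le1-c$. Thus $T_{lm}=\sigma^2\sum_{i\ge0}(\gamma j_{lm}/L)^i$, and each term is a semidefinite matrix by the Schur product theorem.
\end{proof}

\begin{theorem}\label{ss}
Under A1--A3, $E[e_{a,l}(n)e_{a,m}(n)]=J_{lm}+o(\nu)$ for $l,m\in\{1,2\}$. The variables $e_{a,l}^2(n)/\nu$ are asymptotically uniformly integrable. There is a function $\varrho(t_0)$, tending to $0$ as $t_0\to\infty$, such that for fixed $t_0$ and $N=\lceil t_0/\nu\rceil$,
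\begin{equation}\label{win}
E\Big|\frac1N\sum_{i=n}^{n+N-1}e_{a,l}(i)e_{a,m}(i)-J_{lm}\Big|\le\nu\big(\varrho(t_0)+o(1)\big).
\end{equation}
\end{theorem}

Both settings use one comparison. Let $Z^*=[X^*,Y^*]$ be the stationary solution of
\[
dZ^*=-\big(HZ^*+\kappa'[0,s(Y^*)]\big)dt+d\Xi,
\]
where $\Xi$ is an $L\times2$ Brownian motion and $\|H\|$, $\kappa'\sqrt L$ and $\|\Xi(1)\|_2$ are $O(1)$. Cut the samples into blocks $kb\le n<(k+1)b$, each assigned a duration $\tau=o(1)$. For an $L\times2$ sequence $Z(n)$, write
\[
Z_k=Z(kb),\qquad \Delta_k=Z_k-Z^*(k\tau),\qquad \Xi_k=\Xi(k\tau+\tau)-\Xi(k\tau).
\]
Let $\bar s_k$ be the block average of $s$ evaluated at the second column of $Z(n)$.

\begin{lemma}\label{comp}
Suppose that $\|Z_k\|_2=O(1)$, that $\|Z(n)-Z_k\|_2=O(\sqrt\tau)$ within block $k$, and that
\begin{equation}\label{block}
Z_{k+1}=Z_k-\tau HZ_k-\tau\kappa'[0,\bar s_k]+\Xi_k+m_k+r_k,
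\end{equation}
where $E[m_k\mid\Delta_k]=0$, $\|m_k\|_2=O(\sqrt\tau)$ and $\|r_k\|_2=o(\tau)$. Then
\[
E|\Delta_{k+1}|^2\le E|\Delta_k|^2-2\tau E|H^{1/2}\Delta_k|^2+E|m_k|^2+o(\tau).
\]
\end{lemma}
\begin{proof}
The process $Z^*$ also moves by $O(\sqrt\tau)$ in a block. So it satisfies \eqref{block} with $m_k=0$ and with the time average $\bar s_k^*$ of $s(Y^*)$ in place of $\bar s_k$. Subtract and square. The product of $m_k$ with $\Delta_k$ has mean zero, and its products with the other terms are $O(\tau^{3/2})$.

It remains to bound $-2\tau\kappa'E\langle\Delta_k,[0,\bar s_k-\bar s_k^*]\rangle$. Write it as an average over pairs $(n,t)$ in the block, and in each term replace $\Delta_k$ by $Z(n)-Z^*(t)$. This costs $O(\tau^{3/2})$ because $\kappa'|s|=O(1)$. Each term is then nonpositive by monotonicity.
\end{proof}

Two remarks apply to both settings.

First, the algorithm uses $\sgn(w_{opt}+y)$ where \eqref{block} has $s(y)$. By A2, $|\sgn(w_{opt}+y)-s(y)|\le2|y|/w_{\min}$. The unscaled weight error will satisfy $\kappa'\|y\|_2=o(1)$, so this difference goes into $r_k$.

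Second, we will construct $\Xi_k$ with a fixed Gaussian conditional law given the past $\mathcal F_k$. We then join these increments by independent Brownian bridges and draw $Z^*(0)$ independently from the stationary law. The field $\mathcal F_k$ includes all auxiliary randomness used before block $k$.

\begin{proof}[Proof of Theorem \ref{ss} in Setting S]
Put $Z(n)=\mu^{-1/2}[x(n),y(n)]$, so that
\[
Z(n+1)=(I-\mu P_n)Z(n)+\sqrt\mu\,U_nW_n\boldsymbol\eta(n)\one^T-\mu\kappa[0,\sgn w_2(n)].
\]
We have $0\le P_n\le I$ and $\|U_nW_n\|\le\varepsilon^{-1/2}$. Over a good run, the product of the factors $I-\mu P_n$ has norm at most $1-c_0\mu+O(\mu^2)$. By excitation, a product of $i$ consecutive factors has $L^q$ norm at most $C_qe^{-c_q\mu i}$.

Unroll the recursion. Given the input, the noise part consists of $M$ sums of independent centered terms. By the Marcinkiewicz--Zygmund and Minkowski inequalities, its $L^q$ norm is $O((\mu\sum_ie^{-2c_q\mu i})^{1/2})=O(1)$. The attraction part is $O(\mu\sum_ie^{-c_q\mu i})=O(1)$. Thus $\|Z(n)\|_q=O(1)$ for every $q$.

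Take $b=\lceil\mu^{-3/4}\rceil$, $\tau=\mu b$ and $\kappa'=\kappa$. The recursion gives $\|Z(n)-Z_k\|_2=O(\sqrt\tau)$. With sums taken over block $k$, the $L^4$ ergodic theorem then gives $\mu\sum P_nZ(n)=\tau HZ_k+o(\tau)$ in $L^2$. The noise sum is $\sqrt\tau\,\xi_k\one^T$ with $\xi_k=b^{-1/2}\sum\psi_n\eta(n)$, up to boundary terms of size $O(\sqrt\mu)=o(\tau)$.

Include the whole input in $\mathcal F_k$. The $\psi_n$ are bounded and ergodic. By Lindeberg's theorem and convergence of the covariance, the quadratic Wasserstein distance between the conditional law of $\xi_0$ and $\mathcal N(0,\Sigma)$ tends to zero almost surely. This distance is bounded, and its law is the same for every block. An optimal coupling therefore gives $\xi'_k\sim\mathcal N(0,\Sigma)$, independent of $\mathcal F_k$, with $\|\xi_k-\xi_k'\|_2=o(1)$.

Set $\Xi_k=\sqrt\tau\,\xi'_k\one^T$ and $m_k=\sqrt\tau(\xi_k-\xi_k')\one^T$. Lemma~\ref{comp} gives $E|\Delta_{k+1}|^2\le(1-2h_-\tau)E|\Delta_k|^2+o(\tau)$, so $\|\Delta_k\|_2=o(1)$.

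Here $Z^*$ is the solution of \eqref{sde} and is independent of the input. The matrix $(e_{a,l}e_{a,m})/\mu=Z^Tuu^TZ$ is bounded in $L^2$. By H\"older's inequality we may replace $Z(n)$ in it by $Z^*(k\tau)$, at a cost $o(1)$ in $L^1$. This proves the first two claims. For \eqref{win}, also replace each block average of $uu^T$ by $R$. What remains is a Riemann sum for the average of $Z^{*T}RZ^*$ over a time $t_0$, and ergodicity of \eqref{sde} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ss} in Setting F]
\emph{Step 1: an auxiliary LMS pair.} Define $Z(n)=[x'(n),y'(n)]$ by $Z(0)=0$ and
\[
Z(n+1)=Z(n)+\frac{2\gamma}Lu(n)f^T(n)-\rho[0,\sgn(w_{opt}+y'(n))],\qquad f(n)=\eta(n)\one-Z^T(n)u(n).
\]
For fixed $z$, the Gaussian fourth moments give
\[
E\big|(I-\tfrac{2\gamma}Luu^T)z\big|^2=|z|^2-\tfrac{4\gamma}L\big(1-\gamma+O(1/L)\big)z^TRz.
\]
The noise adds $O(1/L)$ to the mean square, and the attraction has norm $O(1/L)$. Hence $\|Z(n)\|_2=O(1)$.

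\emph{Step 2: the APA pair is close to $Z$.} We treat the second column, writing $f$ for the second entry of the error. The first column is the case $\rho=0$. Put $c_i=(1-\mu)^i-(1-\mu)^M$ and
\[
\hat y(n)=y'(n)-\frac1L\sum_{i=1}^{M-1}c_iu(n-i)f(n-i),\qquad \phi(n)=\big((1-\mu)^if(n-i)\big)_{0\le i<M}.
\]
Since $c_0=2\gamma$, $c_M=0$ and $c_i-c_{i+1}=\mu(1-\mu)^i$,
\[
\hat y(n+1)=\hat y(n)+\frac\mu LU_n\phi(n)-\rho\sgn(w_{opt}+y'(n)).
\]
Condition on the data before time $n-M+1$. Every conditional $L^q$ norm of $f(n-i)$, $0\le i<M$, is then at most $C_q(1+|y'(n-M+1)|)$. In particular $\|\hat y-y'\|_2=O(L^{-1/2})$. Also $U_n^TU_n/L=I+O(L^{-1/2})$ in every $L^q$.

Expressing $y'(n)$ through $y'(n-j)$ gives, for $0\le j<M$,
\[
\eta(n-j)-u^T(n-j)\hat y(n)=f(n-j)-\sum_{i=1}^{M-1}(2\gamma1_{i\le j}-c_i)\frac{u^T(n-j)u(n-i)}Lf(n-i)+O\big(\rho\sqrt L\,|u(n-j)|\big).
\]
Only $i=j$ contributes at leading order, and $1-2\gamma+c_j=(1-\mu)^j$. Hence $\zeta=\boldsymbol\eta(n)-U_n^T\hat y(n)-W_n^{-1}\phi(n)/L$ has conditional $L^q$ norms at most $C_qL^{-1/2}(1+|y'(n-M+1)|)$. By Gaussian concentration, $\|W_n\|\le2/L$ outside an event of probability $Ce^{-cL}$, and always $\|W_n\|\le1/\varepsilon$. Therefore $E[\zeta^TW_n\zeta]=O(L^{-2})$.

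The difference $z=y-\hat y$ satisfies
\[
z(n+1)=z^+-\rho\big(\sgn(w_{opt}+y)-\sgn(w_{opt}+y')\big),\qquad z^+=z-\mu U_nW_n(U_n^Tz-\zeta).
\]
From $W_nU_n^TU_nW_n\le W_n$ and $\mu(2-\mu)>0$ we get
\[
|z^+|^2\le|z|^2-cz^TP_nz+C\zeta^TW_n\zeta,\qquad|z^+-z|^2\le C(z^TP_nz+\zeta^TW_n\zeta).
\]
The attraction term has norm $O(1/L)$. In its product with $z^+$, split $z^+=(y-y')+(y'-\hat y)+(z^+-z)$. The first part has a favorable sign by monotonicity. The second contributes $O(L^{-3/2})$, and the third is absorbed by Young's inequality. Thus
\[
E|z(n+1)|^2\le E|z(n)|^2-cE[z^T(n)P_nz(n)]+O(L^{-3/2}).
\]
Now $P_n=I-\varepsilon(\varepsilon I+U_nU_n^T)^{-1}$ increases with $U_nU_n^T$, so
\begin{equation}\label{rank1}
P_n\ge \frac{u(n)u^T(n)}{\varepsilon+|u(n)|^2}.
\end{equation}
The right side has mean at least $cI/L$ and is independent of $z(n)$. It follows that $E|z|^2=O(L^{-1/2})$, and so $\|[x,y]-Z\|_2=o(1)$.

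\emph{Step 3: the comparison process.} Let $\Xi=(2\gamma/L)^{1/2}R^{1/2}\mathcal BT^{1/2}$, with $\mathcal B$ a standard $L\times2$ Brownian motion, and let $\kappa'=\rho L/(2\gamma)$. By \eqref{fix}, $\kappa'=\kappa(\gamma T_{22}/L)^{1/2}$. Thus the columns of $Z^*$ are $(\gamma T_{11}/L)^{1/2}X$ and $(\gamma T_{22}/L)^{1/2}Y$, where $X$ and $Y$ solve the equations in \eqref{sde} with Brownian motions of correlation $T_{12}/(T_{11}T_{22})^{1/2}$. Since $X$ is linear in its noise,
\[
E[Z^{*T}RZ^*]=(\gamma T_{lm}j_{lm}/L)=(J_{lm}).
\]
By \eqref{sens} and the Gaussian Poincar\'e inequality, the norms of $R^{1/2}X^*$, $R^{1/2}Y^*$ and $R^{1/2}(X^*-Y^*)$ have variance $O(1/L)$. Polarization gives
\begin{equation}\label{conc}
E|Z^{*T}RZ^*-(J_{lm})|=o(1).
\end{equation}

\emph{Step 4: coupling.} For semidefinite $2\times2$ matrices let $d_B(A,A')=\min_O|A^{1/2}-OA'^{1/2}|$, with $O$ orthogonal. This is the Bures--Wasserstein metric \cite{BJL}. We use the standard inequalities
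\[
d_B(F^TF,F'^TF')\le|F-F'|,\qquad d_B(A,A')^2\le|A^{1/2}-A'^{1/2}|^2\le C|A-A'|.
\]
Take $b=\lceil\sqrt L\rceil$ and $\tau=2\gamma b/L$. Each increment of $Z$ is a drift of $L^2$ norm $O(1/L)$ plus a martingale difference of mean square $O(1/L)$. So $\|Z(n)-Z_k\|_2=O(\sqrt\tau)$.

In the block sum replace $f(n)$ by $f_k(n)=\eta(n)\one-Z_k^Tu(n)$. Up to sign the error is $(2\gamma/L)\sum u(n)u^T(n)(Z(n)-Z_k)$. It is a drift of size $O(\tau^{3/2})$ plus a martingale sum of mean square $O(\tau^2)$.

Write $R^{1/2}Z_k=\Pi A$, where $\Pi$ has two orthonormal columns. Put $\tilde u(n)=R^{-1/2}u(n)$ and $\xi(n)=\Pi^T\tilde u(n)$, so that $f_k(n)=\eta(n)\one-A^T\xi(n)$. With fresh $\xi'(n)\sim\mathcal N(0,I_2)$, the vectors $\tilde u'(n)=\tilde u(n)+\Pi(\xi'(n)-\xi(n))$ are standard Gaussian and independent of $\mathcal F_k$ and the $f_k(n)$. Hence
\[
\sum\tilde u(n)f_k^T(n)=GS^{1/2}+\Pi\sum(\xi(n)-\xi'(n))f_k^T(n),\qquad S=\sum f_k(n)f_k^T(n).
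\]
Here $G$ is a standard Gaussian $L\times2$ matrix independent of $\mathcal F_k$ and $S$, defined on an enlarged space if $S$ is singular.

The last sum, including $\Pi$, has conditional mean $-bR^{1/2}Z_k$ and fluctuation $O(\sqrt b)$. After multiplication by $(2\gamma/L)R^{1/2}$ it gives $-\tau RZ_k+o(\tau)$. Moreover $E|S/b-T_k|=O(b^{-1/2})$, where $T_k=\sigma^2\one\one^T+Z_k^TRZ_k$. So replacing $S$ by $bT_k$ changes the update by a conditionally centered term of mean square $o(\tau)$.

Let $O_k$ attain $d_B(T_k,T)$ and set $\Xi_k=(2\gamma/L)\sqrt b\,R^{1/2}GO_kT^{1/2}$. This has the law required in Step 3. Since $\tr R=L$, \eqref{block} holds with
\[
E|m_k|^2=2\gamma\tau E[d_B(T_k,T)^2]+o(\tau).
\]
Apply the first inequality for $d_B$ to $R^{1/2}Z_k$ and $R^{1/2}Z^*(k\tau)$, each with the row $\sigma\one^T$ appended. With \eqref{conc}, this gives $\|d_B(T_k,T)\|_2\le\|R^{1/2}\Delta_k\|_2+o(1)$. Lemma~\ref{comp} yields
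\[
E|\Delta_{k+1}|^2\le E|\Delta_k|^2-2(1-\gamma)\tau E|R^{1/2}\Delta_k|^2+o(\tau).
\]
As $\gamma<1$, we conclude that $\|\Delta_k\|_2=o(1)$.

By Step 2 and \eqref{conc}, the matrix $[x,y]^TR[x,y]$ is within $o(1)$ of $(J_{lm})$ in $L^1$. Given the past, $(e_{a,1}(n),e_{a,2}(n))$ is centered Gaussian with this covariance matrix. These pairs are therefore within $o(1)$ in $L^2$ of an i.i.d.\ Gaussian sequence with covariance $(J_{lm})$. All three claims follow, with $\varrho(t_0)=Ct_0^{-1/2}$.
\end{proof}

\subsection{Closed Forms for White Input}
We call the model \emph{white} if $R$, $H$ and $\Sigma$ are multiples of the identity. In Setting F this means $R=I$. With $H=hI$, put $p=K/L$ and $\alpha=\kappa/(h\|X_i\|_2)$. In Setting F, $\alpha=\kappa$. Define
\[
\beta(\alpha)=\frac{e^{-\alpha^2/2}}{\int_\alpha^\infty e^{-t^2/2}dt},\qquad\delta=\beta-\alpha,\qquad V=1-\beta\delta=-\delta'(\alpha),\qquad g(\alpha)=\frac{\delta-\alpha V}{2\alpha}.
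\]

\begin{proposition}\label{white}
In a white model,
\begin{equation}\label{closed}
\frac{j_2}{j_1}=1+p\alpha^2-(1-p)\alpha\delta,\qquad \frac{j_{12}}{j_1}=1-\frac{1-p}2\,\alpha(\delta+\alpha V).
\end{equation}
Consequently
\begin{equation}\label{key}
j_2-j_{12}=\frac\alpha2\,\frac{\partial j_2}{\partial\alpha}=j_1\alpha^2\big(p-(1-p)g(\alpha)\big).
\end{equation}
The function $g$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$.
\end{proposition}
\begin{proof}
The taps decouple. After rescaling, each obeys $dX=-X\,dt+\sqrt2\,dB$ and $dY=-(Y+\alpha s(Y))dt+\sqrt2\,dB$. On an active tap $Y=X\mp\alpha$, so $E[Y^2]=1+\alpha^2$ and $E[XY]=1$.

On a zero tap, $Y$ is the known Brownian motion with dry and viscous friction \cite{TVJ}, with density proportional to $e^{-y^2/2-\alpha|y|}$. Thus $\zeta=|Y|+\alpha$ is a standard normal variable conditioned to exceed $\alpha$. It has $E[\zeta]=\beta$ and $E[\zeta^2]=1+\alpha\beta$, so $E|Y|=\delta$ and $E[Y^2]=1-\alpha\delta$.

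For the cross moment, let $\varpi=1/\beta$, which satisfies $\varpi'(z)=z\varpi(z)-1$. Let $F$ be the odd function with
\[
F(y)=\tfrac12(y-\alpha)+\tfrac12\alpha\beta(\alpha)\varpi(y+\alpha),\qquad y\ge0.
\]
Then $F(0)=0$, $F'$ is bounded and Lipschitz, and $F''-(y+\alpha\sgn y)F'=F-y$ for $y\ne0$. By It\^o's formula, $XF(Y)$ has drift $-XY+2F'(Y)$. Hence
\[
E[XY]=2E[F'(Y)]=1+\alpha\beta E[\varpi'(\zeta)].
\]
Integration by parts gives $E[\zeta\varpi(\zeta)]=E[\zeta^2-\alpha^2]/2=(1+\alpha\delta)/2$. Therefore $E[XY]=1-\alpha\beta(1-\alpha\delta)/2$. Since $\beta(1-\alpha\delta)=\delta+\alpha V$, this proves \eqref{closed}. Differentiation gives \eqref{key}.

For the monotonicity of $g$, let $I_i=\int_0^\infty t^ie^{-t^2/2-\alpha t}dt$. Then
\[
\delta-\alpha V=2\delta-\beta(1-\alpha\delta)=\frac{2I_0I_1-I_2}{I_0^2}.
\]
By convolution, $I_0^2$ is the Laplace transform of $f(t)=te^{-t^2/2}w(t)$, where $w(t)=\int_0^1e^{t^2r(1-r)}dr$. Also $2I_0I_1=-(I_0^2)'$. So $\delta-\alpha V$ is the mean of $t(1-1/w(t))$ under the density proportional to $f(t)e^{-\alpha t}$. This function of $t$ is positive and increasing. Its mean is therefore positive, and the derivative of the mean in $\alpha$ is minus its covariance with $t$, which is negative. Dividing by $2\alpha$ proves the claim.
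\end{proof}

\subsection{Cross EMSE for Colored Input}
With colored input the taps are coupled, and we have no formula for the joint law of $X$ and $Y$. The sign of $j_1-j_{12}$ can still be found, one eigendirection at a time.

Let $\theta_-\le\theta_+$ be the extreme eigenvalues of $H^{-1}R$, and let $\chi=\theta_+/\theta_-$. For a unit vector $v$ and a matrix $G$, put $G_v=v^TGv$. Define
\[
\omega_v=\sum_{G\in\{R,H,\Sigma\}}|Gv-G_vv|,\qquad\omega=\min\frac1L\sum_v\omega_v,
\]
with the minimum over orthonormal bases. Thus $\omega=0$ exactly when $R,H,\Sigma$ commute. In Setting F, $\omega=0$ and $\chi=1$.

\begin{proposition}\label{color}
In every model \eqref{sde},
\begin{equation}\label{c1}
\theta_-A_H-CL\omega\le j_1-j_{12}\le\theta_+A_H+CL\omega,
\end{equation}
\begin{equation}\label{c2}
\theta_-\kappa\Big(\frac{\kappa K}{h_+}-\frac{\chi\bar m}2\Big)-CL\omega\le j_2-j_{12}\le\theta_-\kappa\Big(\frac{(1+\chi)\kappa L}{h_-}-\frac{\bar m}2\Big)+CL\omega.
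\end{equation}
\end{proposition}
\begin{proof}
For \eqref{c1} we may use the smoothed model. Let $\Gamma=E[DX^T]$, so that $j_1-j_{12}=\tr(R\Gamma)$ and $A_H=\tr(H\Gamma)$. With $z,z_0$ as in \eqref{sens}, Gaussian integration by parts gives
\[
v^T\Gamma=E\int_0^\infty(z_0-z)^T\Sigma e^{-Ht}dt.
\]
In particular $\|\Gamma\|\le C$. Duhamel's formula gives $|z_0(t)-e^{-H_vt}v|\le te^{-h_-t}\omega_v$, and we have $|(\Sigma-(\Sigma_v/H_v)H)v|\le C\omega_v$. Hence
\[
v^T\Gamma v\ge\frac{\Sigma_v}{H_v}\,E\int_0^\infty(z_0-z)^THz_0\,dt-C\omega_v.
\]
By Cauchy--Schwarz and \eqref{sens}, $\int z^THz_0\le1/2=\int z_0^THz_0$. So $v^T\Gamma v\ge-C\omega_v$.

Let $G$ be $R-\theta_-H$ or $\theta_+H-R$, both of which are semidefinite. Summing over an optimal basis,
\[
\tr(G\Gamma)\ge\sum_v\big(G_v\,v^T\Gamma v-C\omega_v\big)\ge-CL\omega.
\]
This is \eqref{c1}. Next, $j_2-j_{12}=E[D^TRD]-(j_1-j_{12})$, and $\theta_-B_H\le E[D^TRD]\le\theta_+B_H$. Inserting \eqref{c1} and \eqref{AB} gives \eqref{c2}.
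\end{proof}

\begin{lemma}\label{inputs}
The following inputs satisfy the conditions of Setting S.

(a) I.i.d.\ regressors with $R>0$ and all moments finite. If their law is invariant under the reflections $I-2vv^T$ for $v$ in an orthonormal basis, then $\omega=0$. If it is also invariant under permutations of that basis, the model is white. This covers zero-mean Gaussian regressors and Slock's model.

(b) Delay lines $u(n)=[u_n,\dots,u_{n-L+1}]^T$, where $(u_n)$ is a zero-mean stationary Gaussian process with continuous positive spectral density $\mathcal S$. As $L\to\infty$, the triple $(R,LH,L^2\Sigma)$ has spectra in a compact subset of $(0,\infty)$, and its $\omega$ tends to $0$. If $\mathcal S\equiv\sigma_u^2$, the triple is within $o(1)$ of $(\sigma_u^2I,\,MI,\,\sigma^2M^2\sigma_u^{-2}I)$ in operator norm.
\end{lemma}
\begin{proof}
(a) Any $L$ regressors span $\mathbb R^L$ with positive probability, independently over disjoint runs. Excitation follows from \eqref{rank1} and Hoeffding's inequality. An orthogonal map applied to all regressors leaves $W_n$ unchanged and conjugates $R,H,\Sigma$. So these matrices commute with every orthogonal map that preserves the law.

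(b) Take runs of length $2L$. The determinant of $[u(n),\dots,u(n+L-1)]$ is a monic polynomial of degree $L$ in $u_n$. Given all other samples, $u_n$ is Gaussian with variance at least $\min\mathcal S$. So the conditional probability that the determinant is below a small constant in modulus is at most $1/10$. These matrices use disjoint samples in different runs. Hence, outside an exponentially unlikely event, at most $k/4$ of $k$ runs have a small determinant.

The total energy of the samples involved is stochastically at most $\max\mathcal S$ times a chi-square variable with $2Lk$ degrees of freedom. Outside another exponentially unlikely event, at most $k/4$ runs have energy above $16L\max\mathcal S$. On the remaining runs the matrix is bounded and its least singular value is bounded below. These runs are good by \eqref{rank1}.

Let $R_M$ be the $M\times M$ covariance matrix of $(u_n)$. By concentration of Gaussian quadratic forms and $\|W_n\|\le1/\varepsilon$, we have $LW_n\to R_M^{-1}$ in every $L^q$. For unit $v$, the moments of $U_n^Tv$ are bounded uniformly. So $LW_n$ may be replaced by $R_M^{-1}$ in $LH$ and $L^2\Sigma$, with error $o(1)$ in operator norm. The results are Toeplitz matrices with symbols $\mathcal SQ$ and $\sigma^2\mathcal SQ^2$, where
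\[
Q(\vartheta)=\sum_{i,j}(R_M^{-1})_{ij}\cos((i-j)\vartheta)>0.
\]
This gives the spectral bounds and the white case.

Toeplitz matrices with continuous even real symbols are within $o(\sqrt L)$ of symmetric circulants in Frobenius norm. Indeed, the symbol can be approximated uniformly by a trigonometric polynomial, for which only $O(1)$ entries differ. Symmetric circulants share a real eigenbasis, so $\omega\to0$ by Cauchy--Schwarz.
\end{proof}

\section{Convergence of the Mixing Parameter at Different Sparsity Levels}
As in \cite{AFS,GC}, put $\Delta J_l=J_l-J_{12}$, and let $\Delta J=\Delta J_1+\Delta J_2$. Lemmas~\ref{basic} and~\ref{root} give $\Delta J\ge c\nu$. A fixed mixture has limiting EMSE
\[
J(\lambda)=\lambda^2J_1+2\lambda(1-\lambda)J_{12}+(1-\lambda)^2J_2.
\]
Its minimizer over $\mathbb R$ is $\lambda^\circ=\Delta J_2/\Delta J$, and
\begin{equation}\label{gain}
J(\lambda^\circ)=J_l-(\Delta J_l)^2/\Delta J,\qquad l=1,2.
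\end{equation}
Let $\lambda^*$ be $\lambda^\circ$ clipped to $[1-\lambda^+,\lambda^+]$. This is the limit predicted in \cite{AFS} under independence and zero-variance approximations. We prove it with a potential argument in the spirit of \cite{DTK}. Write $\langle f\rangle=\limsup_{N\to\infty}N^{-1}\sum_{n<N}f(n)$.

\begin{theorem}\label{mixthm}
Assume A1--A3, and let $\mu_a\to0$ at any rate along with the limit in A3. Then
\[
\big\langle E[(\lambda(n)-\lambda^*)^2]\big\rangle\to0,\qquad\big\langle\,|E[e_a^2(n)]-J(\lambda^*)|\,\big\rangle=o(\nu).
\]
\end{theorem}
\begin{proof}
Let $a^*$ correspond to $\lambda^*$, and put $e_\Delta=e_{a,2}-e_{a,1}$. The increment in \eqref{mix} is $t_n=\mu_a\lambda(1-\lambda)(\eta+e_a)e_\Delta$. Clipping is nonexpansive and $a$ is bounded. So, with $\Upsilon(t)=\min(t^2,|t|)$,
\[
(a(n+1)-a^*)^2\le(a(n)-a^*)^2+2(a(n)-a^*)t_n+C\Upsilon(t_n).
\]
The sample $\eta(n)$ is independent of $a(n)$ and of the a priori errors at time $n$. By the uniform integrability in Theorem~\ref{ss},
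\[
E[\Upsilon(t_n)]\le4\mu_a^2\sigma^2E[e_\Delta^2]+4E[\Upsilon(\mu_ae_ae_\Delta)]=o(\mu_a\nu).
\]
Taking expectations and telescoping, with $e_a=e_{a,2}-\lambda e_\Delta$, gives
\begin{equation}\label{tele}
\big\langle E\big[(a-a^*)\lambda(1-\lambda)(\lambda e_\Delta^2-e_{a,2}e_\Delta)\big]\big\rangle\le o(\nu).
\end{equation}

Next consider a window of $N=\lceil t_0/\nu\rceil$ samples starting at $n$. We claim that $|a(i)-a(n)|\le\max_{n\le j<i}|t_j+\dots+t_{i-1}|$. If $a(i)>a(n)$, take the last $j<i$ with $a(j)\le a(n)$. After it the lower clip is inactive, which gives the claim. The other case is symmetric.

Doob's inequality for the terms containing $\eta$, and the triangle inequality for the rest, now give $E[\max_i|a(i)-a(n)|]\le C\mu_a(\sqrt{N\nu}+N\nu)=o(1)$. By uniform integrability we may freeze $a$ on each window in \eqref{tele}, at a cost $o(\nu)$.

The frozen coefficients are bounded. So \eqref{win} lets us replace the window averages of $e_\Delta^2$ and $e_{a,2}e_\Delta$ by $\Delta J$ and $\Delta J_2$. Unfreezing $a$ yields
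\[
\Delta J\,\big\langle E[(a-a^*)\lambda(1-\lambda)(\lambda-\lambda^\circ)]\big\rangle\le\nu\big(C\varrho(t_0)+o(1)\big).
\]
Since $\lambda^*$ is the projection of $\lambda^\circ$ onto the range of $\lambda$, the integrand is at least $4\lambda^+(1-\lambda^+)(\lambda-\lambda^*)^2$. Letting $t_0\to\infty$ proves the first claim. Uniform integrability then allows $\lambda(n)$ to be replaced by $\lambda^*$ in $e_a^2$, and Theorem~\ref{ss} gives the second.
\end{proof}

The regime is therefore decided by $\lambda^\circ$. If $\lambda^\circ\ge1$, the combination \emph{selects APA}: $\lambda^*=\lambda^+$ for every $a^+$. If $\lambda^\circ\le0$, it \emph{selects ZA-APA}: $\lambda^*=1-\lambda^+$ for every $a^+$. If $0<\lambda^\circ<1$, it \emph{beats both filters} by the amounts in \eqref{gain}, once $a^+$ is large enough that $\lambda^*=\lambda^\circ$.

\begin{theorem}[Main result]\label{main}
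Assume A1--A3. In Setting S, assume also that $R,H,\Sigma$ commute.
\begin{enumerate}
\item[(i)] $\lambda^\circ=1$ if $K=L$, and $\lambda^\circ<1$ if $K<L$.
\item[(ii)] $0<\lambda^\circ<1$ if $0<K<L$ and $\kappa>\chi h_+\bar m/(2K)$.
\item[(iii)] $\lambda^\circ\le0$ if $\kappa\le h_-\bar m/(2(1+\chi)L)$.
\item[(iv)] Let the model be white. If $K=0$, then $\lambda^\circ<0$. If $0<K<L$, then $J_2$, as a function of $\rho$, has a unique minimizer $\rho_{opt}$, and
\[
\lambda^\circ\le0\iff\frac K{L-K}\le g(\alpha)\iff\rho\le\rho_{opt}.
\]
In that case, moreover, $J(\lambda)\ge J_2|_{\rho=\rho_{opt}}$ for every $\rho$ and every $\lambda\in[0,1]$.
\end{enumerate}
\end{theorem}

By \eqref{parS} and \eqref{parF}, $J_{lm}$ is a strictly increasing convex function of $j_{lm}$, the same for all $l,m$. So $\Delta J_l$ has the sign of $j_l-j_{12}$. The proof goes through the three regimes.

\subsubsection{Non-Sparse Systems}
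If $K=L$, then $D$ is constant and $X$ is centered. Hence $j_1=j_{12}$ and $\lambda^\circ=1$. If $K<L$, Lemma~\ref{basic} and \eqref{c1} give $j_1-j_{12}\ge\theta_-A_H>0$. Then $\lambda^\circ=1-\Delta J_1/\Delta J<1$, which proves (i).

\subsubsection{Semi-Sparse Systems}
Under the condition in (ii), the lower bound in \eqref{c2} is positive. So $\Delta J_2>0$, and (ii) follows from (i). In a white model with $K<L$, \eqref{key} shows that $\Delta J_2>0$ exactly when $K/(L-K)>g(\alpha)$.

\subsubsection{Sparse Systems}
Under the condition in (iii), the upper bound in \eqref{c2} is nonpositive, which proves (iii). In a white model with $K=0$, \eqref{key} gives $\Delta J_2<0$.

Now let the model be white with $0<K<L$. By Proposition~\ref{white}, the equation $g(\alpha)=K/(L-K)$ has one root $\alpha_{opt}$. By \eqref{key}, $j_2$ decreases strictly before this root and increases strictly after it. In Setting S, $\alpha$ is proportional to $\rho$. In Setting F it increases strictly with $\rho$ by Lemma~\ref{root}. Since $j_2(\alpha_{opt})<j_1=L$, \eqref{fix} shows that $\alpha_{opt}$ is attained at
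\[
\rho_{opt}=\frac{2\sigma\gamma^{3/2}\alpha_{opt}}{L^{3/2}\sqrt{1-\gamma j_2(\alpha_{opt})/L}}.
\]
This proves the equivalences in (iv).

For the last claim, let $t=1-\lambda$ and define $j(\lambda)$ from the $j_{lm}$ as $J(\lambda)$ was defined from the $J_{lm}$. By \eqref{closed},
\[
j(\lambda)/j_1=1+p(t\alpha)^2-(1-p)\,t\alpha\big[\delta(\alpha)+(t\alpha-\alpha)\delta'(\alpha)\big].
\]
The normal hazard function $\beta$ is convex \cite{Sam,GU}, so the bracket is at most $\delta(t\alpha)$. Hence $j(\lambda)\ge j_2(t\alpha)\ge j_2(\alpha_{opt})$. Jensen's inequality with weights $\lambda^2,2\lambda t,t^2$ transfers this to $J$. The proof of Theorem~\ref{main} is complete. \hfill$\square$

\medskip
The gains in Setting F do not vanish as $L\to\infty$, because the map $j_{lm}\mapsto J_{lm}$ has slope at least $\sigma^2\gamma/(4L)$. If $K/L\to p\in(0,1)$, Lemma~\ref{basic} gives $\Delta J_1\ge c$. Also $\Delta J_2\ge c$ whenever the inequality in (ii), or $K/(L-K)>g(\alpha)$ in a white model, holds with a fixed margin.

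For delay lines the matrices commute only approximately, and the error terms in Proposition~\ref{color} cover this case.

\begin{corollary}\label{tdl}
In Setting S take the Gaussian delay line of Lemma~\ref{inputs}(b), with $\kappa=\kappa_0L^{-3/2}$ and $\kappa_0>0$ fixed. After the small-step limit, let $L\to\infty$ with $K/L\to p\in(0,1)$. Then $\limsup\lambda^\circ<1$. There are $c_1,C_1>0$, depending only on $\mathcal S$, $M$ and $\sigma$, such that
\[
\limsup\lambda^\circ<0\ \text{ if }\kappa_0<c_1(1-p),\qquad\liminf\lambda^\circ>0\ \text{ if }\kappa_0>C_1(1-p)/p.
\]
If $\mathcal S\equiv\sigma_u^2$, then
\begin{equation}\label{lam}
\lambda^\circ\to\frac{p-(1-p)g(\alpha)}{p+(1-p)V(\alpha)},\qquad\alpha=\sqrt2\,\rho\,\frac{\sigma_u}\sigma\Big(\frac L{\mu M}\Big)^{3/2}.
\end{equation}
\end{corollary}
\begin{proof}
The process $\sqrt L\,(X,Y)(Lt)$ solves \eqref{sde} with parameters $(LH,L^2\Sigma,\kappa_0)$ and has the same $\lambda^\circ$. For this model, Lemma~\ref{inputs}(b) gives $\omega\to0$. It also bounds $h_\pm$, $\theta_\pm$ and $\bar m/(L-K)$ above and below. By Lemma~\ref{basic}, both $A_H$ and $E[D^TRD]$ are of order $L$. The three inequalities now follow from \eqref{c1} and \eqref{c2}. Finally, \eqref{lam} follows from \eqref{cont} and \eqref{closed}.
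\end{proof}

\section{Numerical Examples and Discussion}
The numbers below are evaluations of the formulas, not simulations. For white input, ZA-APA is selected exactly when $K/L\le p^*=g/(1+g)$. Table~\ref{tab} lists this threshold, together with the normalized moments of a zero tap. In terms of $\alpha$, the threshold is the same for every $\mu$ and $M$ in Setting F.

\begin{table}[h]
\centering
\caption{Zero-tap moments and sparsity threshold for white input}\label{tab}
\begin{tabular}{c|cccc}
$\alpha$&0.25&0.5&1&2\\\hline
$E[Y_i^2]/E[X_i^2]$&0.822&0.679&0.475&0.254\\
$E[X_iY_i]/E[X_i^2]$&0.901&0.806&0.638&0.398\\
$p^*$&0.560&0.336&0.140&0.035
\end{tabular}
\end{table}

By Theorem~\ref{main}(iv), a system is semi-sparse exactly when $\rho$ is too large for it. The combination can then recover most of the loss, although it cannot pass the best-tuned ZA-APA. For example, take a white model in Setting S with $p=1/2$. The best tuning is $\alpha\approx0.30$ and gives $J_2\approx0.940J_1$. At $\alpha=1$, ZA-APA degrades to $1.237J_1$, while the combination attains $0.945J_1$ with $\lambda^\circ\approx0.70$.

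The formulas also measure the approximations in \cite{GC}. At small step size, the Gaussian closure used there gives the equation $v+\alpha\sqrt{2v/\pi}=1$ for the first row of the table. This is close for moderate $\alpha$, giving $0.459$ at $\alpha=1$. Neglecting the reuse of noise matters much more, as is known for APA alone \cite{Alt}. For $M=8$ and $\mu=0.1$, \eqref{parF} gives $J_1\approx0.398\sigma^2$, whereas the long-filter form of the expression in \cite{GC} is $\mu\sigma^2/(2-\mu)\approx0.053\sigma^2$.

Finally, Theorem~\ref{main}(i) can fail in Setting S without commutation. Take $L=2$, $M=1$ and $\mathcal Z=\{1\}$. Let the regressors be i.i.d., with a random sign, and equally likely to lie at angles $0^\circ,60^\circ,-60^\circ$ with lengths $1,t,1/t$ respectively. As $\varepsilon\to0$, $H\to I/2$. For $H=I/2$ we have $E[XX^T]=\Sigma$, $D_2$ is constant, and $D_1$ depends only on the path of $X_1$. Gaussian regression gives
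\[
j_1-j_{12}=(R\Sigma)_{11}\,E[X_1D_1]/\Sigma_{11},\qquad E[X_1D_1]=2A_H>0.
\]
In this limit $(R\Sigma)_{11}=-\sigma^2t^4/72+O(t^2)$. By \eqref{cont}, $\lambda^\circ>1$ for large $t$ and then small $\varepsilon$. So APA is selected although one tap is zero.

\section{Conclusions}
We have derived the steady state of the APA and ZA-APA combination from the actual recursions, in a long-filter limit and in a small-step limit, with slow mixing. For white input the three regimes have exact boundaries, and the boundary between the sparse and semi-sparse regimes coincides with the optimal tuning of ZA-APA. For colored input with commuting matrices, APA is selected only when no tap is zero, and the other boundary is bracketed but not found in closed form. Delay lines at a fixed step size, attractions above the scales in A3, and the proportionate variant proposed in \cite{GC} are not covered.

\begin{thebibliography}{99}
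\bibitem{OU} K. Ozeki and T. Umeda, ``An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties,'' \emph{Electron. Commun. Japan}, vol. 67-A, no. 5, 1984.
\bibitem{CGH} Y. Chen, Y. Gu, and A. O. Hero, ``Sparse LMS for system identification,'' in \emph{Proc. IEEE ICASSP}, 2009, pp. 3125--3128.
\bibitem{MLN} R. Meng, R. C. de Lamare, and V. H. Nascimento, ``Sparsity-aware affine projection adaptive algorithms for system identification,'' in \emph{Proc. Sensor Signal Processing for Defence}, 2011.
\bibitem{AFS} J. Arenas-Garc\'ia, A. R. Figueiras-Vidal, and A. H. Sayed, ``Mean-square performance of a convex combination of two adaptive filters,'' \emph{IEEE Trans. Signal Process.}, vol. 54, no. 3, pp. 1078--1090, 2006.
\bibitem{DC} B. K. Das and M. Chakraborty, ``Sparse adaptive filtering by an adaptive convex combination of the LMS and the ZA-LMS algorithms,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 61, no. 5, 2014.
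\bibitem{GC} V. C. Gogineni and M. Chakraborty, ``Adaptive convex combination of APA and ZA-APA algorithms for sparse system identification,'' arXiv:1509.03203, 2015.
\bibitem{Slock} D. T. M. Slock, ``On the convergence behavior of the LMS and the normalized LMS algorithms,'' \emph{IEEE Trans. Signal Process.}, vol. 41, no. 9, 1993.
\bibitem{CRSB} J. Chen, C. Richard, Y. Song, and D. Brie, ``Transient performance analysis of zero-attracting LMS,'' arXiv:1608.07046, 2016.
\bibitem{Alt} A. Altieri, ``On the correlation between the noise and a priori error vectors in affine projection algorithms,'' arXiv:2109.06344, 2021.
\bibitem{WML} C. Wang, J. Mattingly, and Y. M. Lu, ``Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA,'' arXiv:1712.04332, 2017.
\bibitem{KY} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
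\bibitem{ZHCX} Y. Zhang, D. Huo, Y. Chen, and Q. Xie, ``Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA,'' arXiv:2404.06023, 2024.
\bibitem{ZMM} J. Zhang, C. Mao, and D. Mukherjee, ``Scaling limits of constant-stepsize SGD at flat minima,'' arXiv:2607.16384, 2026.
\bibitem{DTK} M. A. Donmez, S. Tunc, and S. S. Kozat, ``A new analysis of an adaptive convex mixture: A deterministic approach,'' arXiv:1203.4209, 2012.
\bibitem{BJL} R. Bhatia, T. Jain, and Y. Lim, ``On the Bures--Wasserstein distance between positive definite matrices,'' \emph{Expo. Math.}, vol. 37, no. 2, 2019.
\bibitem{TVJ} H. Touchette, E. Van der Straeten, and W. Just, ``Brownian motion with dry friction: Fokker--Planck approach,'' arXiv:1008.3331, 2010.
\bibitem{Sam} M. R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Ann. Math. Statist.}, vol. 24, pp. 130--132, 1953.
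\bibitem{GU} A. Gasull and F. Utzet, ``Approximating Mills ratio,'' \emph{J. Math. Anal. Appl.}, vol. 420, no. 2, pp. 1832--1853, 2014.
\end{thebibliography}
\end{document}
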